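# The Price of Not Averaging: Memory and Last-Iterate Convergence for Uncoupled Learning in Zero-Sum Games with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In zero-sum matrix games with bandit feedback, regularized mirror descent has a last-iterate exploitability gap of $\tilde O(t^{-1/4})$, and this rate is usually called optimal. The known lower bound, however, hides from one player its own sampled action, which these algorithms use. We show that, in the standard protocol, their rate is governed by memory. We consider learners that add up smooth updates, with arbitrary schedules, and may revise the contributions of the last $m$ rounds. They include regularized, optimistic and mini-batch mirror descent. For $m\asymp t^\beta$ with $\beta\in[0,2/3]$, we prove that their optimal high-probability exponent is exactly $(2+\beta)/8$. Thus $t^{-1/4}$ is optimal with bounded memory, while any polynomially growing memory beats it. Near a fixed mixed equilibrium, the optimal exponent is $(1+\beta)/4$ for every $\beta<1$, so the $t^{-1/2}$ rate of the average iterate requires nearly linear memory. The lower bounds come from a volume argument, and the upper bounds from a two-stepsize extragradient method.

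## 1. Introduction

Two players repeatedly play an unknown zero-sum matrix game. Each observes only its own action and the resulting loss. Regret minimization brings their *average* policies to equilibrium at rate $t^{-1/2}$. Last-iterate convergence asks the policies actually played to converge. A main reason to want it is that a learner could then keep its current policy and discard its past.

Fiegel, Ménard, Kozuno, Valko and Perchet (2025) proved an $\Omega(t^{-1/4})$ lower bound for last-iterate convergence. They later attained this rate with high probability, using a learner that stores only its policy (Fiegel et al., 2026).

These results concern different protocols. In the lower bound, both policies must be functions of internal randomness, the losses and the min-player's actions. The max-player cannot use its own past actions. The matching algorithms do use them, through importance sampling. The lower bound therefore does not say whether a better schedule, another regularizer or an optimistic step could improve these algorithms.

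This paper answers the following question: *how fast can uncoupled learners converge without averaging, and how much of the past must they keep to converge faster?*

## 2. Contributions

We study *smooth learners with memory $O(t^\beta)$*, defined in Section 4. The two players may use different nonlinear updates and different schedules, with step sizes of either sign.

- We prove that their exponent is at most $(1+\beta)/4$, even in an arbitrarily small neighbourhood of matching pennies. With bounded memory, this establishes the $t^{-1/4}$ barrier for players who see their own actions.
- For guarantees that hold over all games, we lower this bound to $\max\{(2+\beta)/8,\beta/2\}$. Here we also assume that a learner with nothing to learn does not drift to a pure action.
- We attain $\tilde O(t^{-(2+\beta)/8})$ in every matrix game, for every $\beta\le 2/3$. The guarantee is anytime, holds with high probability and needs no shared randomness. It improves on $t^{-1/4}$ for every $\beta>0$.
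- We show that the local exponent $(1+\beta)/4$ is also attained.

| Result | Memory | Games | Exponent |
|---|---|---|---|
| Cai et al. (2023) | $0$ | all | $1/8$ |
| Fiegel et al. (2026) | $0$ | all | $1/4$ |
| **Theorem 6.1** | $t^\beta$, $\beta\le 2/3$ | all | $(2+\beta)/8$ |
| **Lower bound**, Theorem 5.1(ii) | $t^\beta$, $\beta\le 2/3$ | all | $(2+\beta)/8$ |
| **Proposition 6.3** | $t^\beta$, $\beta<1$ | near matching pennies | $(1+\beta)/4$ |
| **Lower bound**, Theorem 5.1(i) | $t^\beta$, $\beta<1$ | near matching pennies | $(1+\beta)/4$ |

*Table 1. High-probability last-iterate exponents. The lower bounds are for smooth learners, not for arbitrary algorithms.*

## 3. Related works

**Learning in games with bandit feedback.** Besides the works above, Cai et al. (2025) obtain $\tilde O(t^{-1/5})$ by reducing last iterates to average iterates. When the opponent's actions are observed, $\tilde O(t^{-1/2})$ is attainable (Hait et al., 2026; Zhang, 2026). Muthukumar et al. (2020) show that sampling noise prevents the convergence of a family of optimal no-regret algorithms. We make no assumption on regret.

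**Instability of mixed equilibria.** At a fully mixed equilibrium, a player's payoffs provide no restoring force on its own policy. This observation underlies the impossibility results of Crawford (1985) and Hart and Mas-Colell (2003). Volume arguments for learning dynamics appear in Hofbauer (1996), Mertikopoulos et al. (2018) and Cheung and Piliouras (2019). Auxiliary state can restore stability (Shamma and Arslan, 2005; Toonsi and Shamma, 2023). We turn these qualitative ideas into sharp statistical rates.

**Variational inequalities.** Golowich et al. (2020) prove last-iterate lower bounds for stationary linear methods with bounded memory and exact gradients. Our class is a stochastic, nonlinear and time-varying counterpart.

Our algorithm combines extragradient steps (Korpelevich, 1976), two step sizes (Hsieh et al., 2020), growing batches (Iusem et al., 2017), and the log-barrier residual of Fiegel et al. (2026). Hsieh et al. obtain fast rates for the base iterate on affine problems. Here the extrapolated policies are played, so they must converge too.

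## 4. Setting

**Zero-sum matrix game.** The min-player has $A$ actions, the max-player has $B$, and $d=A+B$. The mean loss $L(a,b)\in[0,1]$ is extended bilinearly to policies. The exploitability gap is
$$EG(\mu,\nu)=\max_{\nu'}L(\mu,\nu')-\min_{\mu'}L(\mu',\nu).$$

**Bandit feedback.** In round $t$, the players independently draw $a^t\sim\mu^t$ and $b^t\sim\nu^t$. A loss $\ell^t\in[0,1]$ with conditional mean $L(a^t,b^t)$ is generated. The min-player observes $(a^t,\ell^t)$, and the max-player observes $(b^t,\ell^t)$. We write $\mathbb E_t$ for expectation conditional on everything preceding these draws.

**Last-iterate convergence.** The players *attain exponent $\alpha$* on a set of games, with confidence $1-\delta$, if there are $C,T_0$ such that every game in the set satisfies
$$\mathbb P\big(\forall t\ge T_0:\ EG(\mu^t,\nu^t)\le Ct^{-\alpha}\big)\ge1-\delta.$$

**Smooth learners.** Our lower bounds use only two actions and binary losses, so we restrict an algorithm's behaviour only in that case. Identify a policy with the probability of action $1$, and let $I=[1/8,7/8]$.

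For a function $g(\mu,a,\ell)$ that is $C^2$ in $\mu\in I$, put
$$\|g\|=\max_{j\le2}\ \sup_{\mu\in I,\ a,\ell\in\{0,1\}}|\partial_\mu^jg(\mu,a,\ell)|.$$
Call $g$ *$K$-regular* if
$$\max_{\ell}|g(\mu,1,\ell)-g(\mu,0,\ell)|\ge\|g\|/K\qquad\text{for all }\mu\in I.$$
This says that the sampled action affects the update by a fixed fraction of its size. Every scalar multiple of a $K$-regular function, including zero, is $K$-regular.

**Definition 4.1.** A player is a *smooth learner with memory $(m_t)$* if
$$\phi(\mu^t)=\phi(\mu^1)+\sum_{s<t}g_{t,s}(\mu^s,a^s,\ell^s)+e_t,\tag{1}$$
where:

- $\phi$ is increasing, and is $C^2$ with $\phi'>0$ on $I$;
- the functions $g_{t,s}$ are deterministic and, for some $K$, are $K$-regular for all large $s$;
- there are functions $g_s$ such that $g_{t,s}=g_s$ whenever $t-s>m_t$;
- $e_t$ may depend on the player's whole history, but $|e_t|\le1/t$.

The learner is *neutral* if, when all losses are independent fair coin flips, there are infinitely many $T$ for which
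$$\mathbb P\big(\mu^t\in[1/3,2/3]\text{ for all }T/2\le t\le T\big)\ge1/2.$$

The contribution of a round can thus be revised for $m_t$ rounds, after which it is merged into a running total. Some regularity is needed for memory to be meaningful, since a learner could otherwise store its history in the digits of its policy.

**Examples.** Regularized mirror descent with importance sampling has memory $0$. Here $\phi$ is the mirror map and
$$g_s(\mu,a,\ell)=-\eta_s\left[\ell\left(\frac a\mu-\frac{1-a}{1-\mu}\right)+\tau_s\phi(\mu)\right].\tag{2}$$
This is regular for any learning rates $\eta_s$ and any bounded regularization strengths $\tau_s$. Implicit exploration and vanishing truncation of the simplex preserve regularity for small steps. The class therefore contains the matrix-game algorithms of Cai et al. (2023) and Fiegel et al. (2026), and the regularized EXP3 of Fiegel et al. (2025).

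Optimism temporarily gives extra weight to the last term, and has memory $1$. Batches of size $m$ have memory $O(m)$. Momentum with time constant $m$ has memory $O(m\log t)$ when the estimates are polynomially bounded, because its tail fits in $e_t$. Data-dependent schedules such as AdaGrad are not covered.

## 5. Lower bound

For $x,y\in I_0=[1/4,3/4]$, let $M^{x,y}$ be the game with Bernoulli losses of mean
$$L(a,b)=\tfrac12+\tfrac14(a-x)(b-y),\qquad a,b\in\{0,1\}.$$
Its equilibrium is $(x,y)$, and
$$EG(\mu,\nu)\ge\tfrac1{16}\big(|\mu-x|+|\nu-y|\big).\tag{3}$$

We first give the intuition. Suppose the players use steps of size $\eta$ and stay within $\varepsilon$ of equilibrium. To first order, their reactions to each other preserve area in the $(\mu,\nu)$ plane. Area contracts only through the drift that a player applies when its actions are equally good.

That drift does not depend on the game. If it contracts at every possible equilibrium, it must also bias the policy at most of them. Accuracy $\varepsilon$ therefore permits a contraction of only $\eta\varepsilon$ per round. Meanwhile, noise increases the logarithm of the occupied area by $\eta^2/\varepsilon^2$. The net progress per round is at most
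$$\max_\eta\big(\eta\varepsilon-\eta^2/\varepsilon^2\big)\asymp\varepsilon^4,$$
which gives $t^{-1/4}$.

A correction of size $\varepsilon$ computed from $m$ samples raises the contraction to $\eta\varepsilon\sqrt m$. This gives $(mt)^{-1/4}$.

Finally, contraction offsets noise only if $\eta\lesssim\varepsilon^3\sqrt m$. In a game whose losses differ by about $\varepsilon$, the same learner must travel a constant distance, which requires $\eta\varepsilon t\gtrsim1$. Together, these conditions give $(\sqrt m\,t)^{-1/4}$.

The following theorem is proven in Appendix A.

**Theorem 5.1.** *There is an absolute constant $\delta_0>0$ with the following property. Let $\beta\in[0,1)$ and $\delta\le\delta_0$, and let both players be smooth learners with memory $O(t^\beta)$.*

*(i) Let $U\subset I_0^2$ be a closed rectangle with nonempty interior. If the players attain exponent $\alpha$ on $\{M^{x,y}:(x,y)\in U\}$ with confidence $1-\delta$, then*
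$$\alpha\le\frac{1+\beta}4.$$

*(ii) If the min-player is neutral and the players attain exponent $\alpha$ on all $2\times2$ games with confidence $1-\delta$, then*
$$\alpha\le\max\left\{\frac{2+\beta}8,\frac\beta2\right\}.$$

**Remark 5.2.** Part (i) involves no ill-conditioning and no equilibrium near the boundary. With $\beta=0$, it shows that no deterministic tuning of (2), with or without optimism, improves the exponent $1/4$.

## 6. Extragradient with two step sizes

The lower bound suggests using memory for a large temporary correction, while keeping the permanent step small.

**Loss estimation.** Write $w=(\mu,\nu)$ and $F(w)=(L\nu,\mathbf 1-L^\top\mu)$. We use the unbiased estimate
$$\hat F^t=\left(\frac{\ell^t}{\mu^t(a^t)}\mathbf 1_{a^t},\ \frac{1-\ell^t}{\nu^t(b^t)}\mathbf 1_{b^t}\right).$$

**Regularization.** Let $\mathcal T\subset\mathbb R^d$ consist of the vectors whose coordinates sum to zero for each player. Let $\Pi$ be the orthogonal projection onto $\mathcal T$. A score $\theta\in\mathcal T$ defines the profile
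$$w(\theta)=\arg\max_{w\in\Delta_A\times\Delta_B}\Big\{\langle\theta,w\rangle+\sum_i\log w_i\Big\}.$$

**Parameters.** Fix $\beta\in[0,2/3]$ and put $q=\beta/(1-\beta)\in[0,2]$. Choose a small absolute constant $\kappa$, and then a large constant $C_\kappa$. Set
$$s_*=C_\kappa\sqrt{d\log(d/\delta)},\qquad k_0=\lceil\sqrt d\,s_*^3\rceil.$$
For $k\ge k_0$, with $r_k=k/k_0$, set
$$n_k=\lceil r_k^q\rceil,\qquad s_k=s_*r_k^{-q/2}\sqrt{1+\log r_k},$$
$$\tau_k=\frac4\kappa\,r_k^{-1/4}\Big(\frac{s_k}{s_*}\Big)^{3/4},\qquad\gamma_k=\frac{\tau_k}{s_k},\qquad\eta_k=\gamma_k^3.$$

> **Algorithm 1: Batched log-barrier extragradient**
>
> Initialize $\theta_{k_0}=0$. For each block $k=k_0,k_0+1,\dots$:
>
> 1. Play $w(\theta_k)$ for $n_k$ rounds. Let $G_k$ be the average of $\Pi\hat F^t+\tau_k\theta_k$ over these rounds.
> 2. Set $\tilde\theta_k=\theta_k-\gamma_kG_k$.
> 3. Play $w(\tilde\theta_k)$ for $n_k$ rounds. Let $\tilde G_k$ be the average of $\Pi\hat F^t+\tau_k\tilde\theta_k$ over these rounds.
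> 4. Set $\theta_{k+1}=\theta_k-\eta_k\tilde G_k$.

Every operation separates between the players. They share only the parameters and the round number.

The difficulty is that the game may rotate the policies quickly in some directions and slowly in others. The analysis uses one energy inequality: noise enters the residual through the same operator that makes the extragradient step contract. No condition number appears. The proof is in Appendix B.

**Theorem 6.1.** *Let $\beta\in[0,2/3]$ and $\delta\in(0,1/2]$. In every zero-sum matrix game, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$EG(\mu^t,\nu^t)\le C\,d^{5/3}\log(dt/\delta)\;t^{-(2+\beta)/8}\qquad\text{for all }t\ge1,$$
*where $C$ is absolute. Each player is a neutral smooth learner with memory $O(t^\beta)$.*

**Corollary 6.2.** *For $\beta\in[0,2/3]$ and $\delta\le\delta_0$, the supremum of the exponents attained on all games by neutral smooth learners with memory $O(t^\beta)$ is $(2+\beta)/8$.*

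Near a fixed game, smaller permanent steps suffice. The next result, proven in Appendix C, matches Theorem 5.1(i).

**Proposition 6.3.** *For every $\beta\in[0,1)$ and $\delta\in(0,1)$, there are smooth learners with memory $O(t^\beta)$ that attain every exponent below $(1+\beta)/4$ on $\{M^{x,y}:x,y\in[0.45,0.55]\}$, with confidence $1-\delta$.*

## 7. Conclusion

For smooth uncoupled learners, $t^{-1/4}$ is the price of keeping only a policy and a few recent observations. A memory of $m\le t^{2/3}$ rounds improves the worst-case rate by a factor $m^{1/8}$, and this exponent is sharp. Matching the average iterate requires memory $t^{1-o(1)}$.

Two questions are left open.

**Longer memory:** For $\beta\in(2/3,1)$, our results place the optimal worst-case exponent of neutral smooth learners between $1/3$ and $\beta/2$. What is its value?

**Adaptive schedules:** Do the lower bounds survive when a learner also maintains a data-dependent step size?

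## Appendix A. Lower bound

Suppose that $\alpha$ exceeds the bound in (i) or (ii). In case (ii), take $U=I_0^2$. By decreasing $\alpha$ and increasing the memory, we may assume that $\alpha<1/2$ and $m_t=\lceil C_mt^\beta\rceil$ for a constant $C_m\ge1$. In both cases, $\alpha>1/4$ and $2\alpha>\beta$.

**Notations.** Put
$$\varepsilon_t=t^{-\alpha},\qquad\chi_t=\varepsilon_t\sqrt{m_t}.$$
Then $\chi_t\to0$ and $1/t\le\varepsilon_t^2\le\varepsilon_t\chi_t$.

Constants in $\lesssim$ and $O(\cdot)$ may depend on the learners, their guarantee and $U$. They do not depend on time or on $(x,y)\in U$. All times are taken sufficiently large. Statements about the min-player also apply to the max-player, and we index the players by $1,2$ when needed.

In $M^{x,y}$, inequality (3) gives an event $\mathcal G$ of probability at least $1-\delta$ on which
$$|\mu^t-x|+|\nu^t-y|\le16C\varepsilon_t\qquad\text{for all }t\ge T_0.$$
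Enlarge $T_0$ so that this bound places both policies in $I$. From the first round in which it fails, replace the profile by $(x,y)$ before sampling. The modified process always satisfies the bound and agrees with the original process on $\mathcal G$. In the games $M^{x,y}$, we compute all martingales along the modified process and use (1) only on $\mathcal G$.

**Expansion of an update.** Write $o_s=(\mu^s,a^s,\ell^s)$. The mean update under fair-coin losses is
$$\bar g(\mu)=\tfrac12\sum_{\ell}\big[\mu g(\mu,1,\ell)+(1-\mu)g(\mu,0,\ell)\big].$$
This function does not depend on the game. Given $a^s$, the loss has mean $\frac12+\frac14(a^s-x)(\nu^s-y)$. Hence
$$\mathbb E_sg(o_s)=\bar g(\mu^s)+\frac{\nu^s-y}4\sum_a\mu^s(a)(a-x)\big[g(\mu^s,a,1)-g(\mu^s,a,0)\big].$$

Define
$$z_s=\big(\phi_1(\mu^s)-\phi_1(x),\ \phi_2(\nu^s)-\phi_2(y)\big),\qquad N_s[g]=g(x,a^s,\ell^s)-\mathbb E_sg(x,a^s,\ell^s).$$
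Taylor expansion gives
$$g(o_s)=\bar g(x)+N_s[g]+O(\|g\|\varepsilon_s),\tag{4}$$
$$g(o_s)=\bar g(x)+\frac{\bar g'(x)}{\phi_1'(x)}z_{s,1}+c_gz_{s,2}+N_s[g]+N'_s[g]+O(\|g\|\varepsilon_s^2).\tag{5}$$
Here $c_g=O(\|g\|)$ is deterministic and continuous in $(x,y)$. The martingale difference $N'_s[g]$ is the centred version of $g(o_s)-g(x,a^s,\ell^s)$, so it is $O(\|g\|\varepsilon_s)$.

### A.1. Noise cannot be cancelled

**Lemma A.1.** *Let $\psi_s$ be deterministic functions of $(a^s,b^s,\ell^s)$ for $t_0\le s<t$. Put*
$$Y=\sum_s(\psi_s-\mathbb E_s\psi_s),\qquad V^2=\sum_s(\max\psi_s-\min\psi_s)^2.$$
*Let $Z$ be determined before the draws of round $t_0$. If $Z+Y=R$ on $\mathcal G$ and $\delta_0$ is a small enough absolute constant, then $V\lesssim\|R\|_{L^2}$.*

*Proof.* Each of the eight outcomes has conditional probability at least $1/192$. Condition on the past before round $t_0$. Then $\mathbb EY^2\ge V^2/384$, and Azuma's inequality bounds $\mathbb EY^4$ by an absolute multiple of $V^4$.

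Since $\mathbb E(Z+Y)^2=Z^2+\mathbb EY^2$, the Paley–Zygmund inequality gives an absolute $c_0\in(0,1/4]$ with
$$\mathbb P(|Z+Y|\ge c_0V)\ge c_0.$$
Take $\delta_0=c_0/2$. Then $|R|\ge c_0V$ with probability at least $c_0/2$. ∎

We also use a simpler fact: a deterministic number that equals $R$ on $\mathcal G$ has absolute value at most $2\|R\|_{L^2}$.

**Lemma A.2.** *For $t/4\le t_0<t$,*
$$\Big(\sum_{t_0\le s<t}\|g_{t,s}\|^2\Big)^{1/2}\lesssim\varepsilon_t\Big(1+\sum_{t_0\le s<t}\|g_{t,s}\|\Big).\tag{6}$$
*Consequently,*
$$\sum_{t-m_t\le s<t}\big(\|g_{t,s}\|^2+\|g_s\|^2\big)\lesssim\varepsilon_t^2.\tag{7}$$

*Proof.* Insert (4) into (1) for the rounds $s\ge t_0$. On $\mathcal G$, this gives
$$Z+\sum_{t_0\le s<t}N_s[g_{t,s}]=O\Big(\varepsilon_t+\varepsilon_t\sum_{t_0\le s<t}\|g_{t,s}\|\Big),$$
where $Z$ is determined before round $t_0$. By regularity, $g_{t,s}(x,\cdot,\cdot)$ has oscillation at least $\|g_{t,s}\|/K$. Lemma A.1 proves (6).

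If $t-t_0\le4m_t$, Cauchy–Schwarz and $\chi_t\to0$ let us absorb the last sum of (6) into its left side. Apply this first to the rounds $[t-m_t,t)$ at time $t$. Then apply it to $[t-m_t,t')$ at time $t'=t+3m_t$, when $g_{t',s}=g_s$ for all $s<t$. This proves (7). ∎

**Linearization.** Let $h_{t,s}=g_{t,s}-g_s$. By (7),
$$\sum_s\|h_{t,s}\|^2\lesssim\varepsilon_t^2,\qquad\sum_s\|h_{t,s}\|\lesssim\chi_t.$$
From now on, stack the two players' quantities into vectors. Define the running total $X_t=z_1+\sum_{s<t}g_s(o_s)$. By (1) and (4), on $\mathcal G$,
$$z_t=X_t+\bar h_t+Y_t+O(\varepsilon_t\chi_t),\qquad Y_t=\sum_{t-m_t\le s<t}N_s[h_{t,s}].\tag{8}$$
Here $\bar h_t=O(\chi_t)$ is deterministic and $\|Y_t\|_{L^2}\lesssim\varepsilon_t$.

Let $\eta_s=(\|g_{1,s}\|,\|g_{2,s}\|)$ and $D_s=\operatorname{diag}(\eta_s)$. By (7), $|\eta_s|\lesssim\varepsilon_s$. Equations (5) and (8) give, on $\mathcal G$,
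$$X_{s+1}=J_sX_s+f_s+N_s[g_s]+D_s\big(N'_s+C_sY_s+O(\varepsilon_s\chi_s)\big),\qquad J_s=\mathrm{Id}+D_sC_s.\tag{9}$$
The vector $f_s$ and the bounded matrix $C_s$ are deterministic. The term $N'_s$ is a martingale difference of size $O(\varepsilon_s)$. Moreover,
$$\operatorname{tr}(D_sC_s)=\frac{\bar g_{1,s}'(x)}{\phi_1'(x)}+\frac{\bar g_{2,s}'(y)}{\phi_2'(y)}.\tag{10}$$

Call an interval $[t_0,t_1)$ *short* if
$$\sum_{t_0\le s<t_1}m_s\varepsilon_s^4\le\frac1{\log t_0}.$$
On such an interval, set $S_{t_0}=0$ and
$$S_{s+1}=J_sS_sJ_s^\top+D_s^2.\tag{11}$$
Also write $\Phi_{t,s}=J_{t-1}\cdots J_s$, with $\Phi_{t,t}=\mathrm{Id}$.

**Lemma A.3.** *On a short interval, for every $(x,y)\in U$ and $t\in[t_0,t_1]$,*
$$\|S_t\|\lesssim\varepsilon_t^2,\qquad\|\Phi_{t,t_0}\|\lesssim1+\varepsilon_t\sqrt{t-t_0}.$$
*If each coordinate of $\eta_s$ is nonzero for some $s\in[t_0,t)$, then $S_t$ is positive definite.*

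*Proof.* Fix a unit vector $v$. Put $u_s=\Phi_{t,s+1}^\top v$ and $w_s=D_su_s$, so that
$$V^2:=\sum_{t_0\le s<t}|w_s|^2=v^\top S_tv.$$
Unrolling (9) gives, on $\mathcal G$,
$$v\cdot(X_t+\bar h_t)=Z+\sum_su_s\cdot N_s[g_s]+\sum_sw_s\cdot\big(N'_s+C_sY_s+O(\varepsilon_s\chi_s)\big),$$
with $Z$ determined before round $t_0$. By (8), the left side agrees on $\mathcal G$ with a variable of $L^2$ norm $O(\varepsilon_t)$.

The term $u_s\cdot N_s[g_s]$ is the centred version of
$$u_{s,1}g_{1,s}(x,a^s,\ell^s)+u_{s,2}g_{2,s}(y,b^s,\ell^s).$$
Changing $a^s$ alone, or $b^s$ alone, shows that its oscillation is at least $|w_s|/(\sqrt2K)$.

Each of the three remaining sums has $L^2$ norm $o(1)V$ as $t_0\to\infty$:

- The martingale $\sum_sw_s\cdot N'_s$ has norm $O(\varepsilon_{t_0}V)$.
- By Cauchy–Schwarz, $\sum_s|w_s|\varepsilon_s\chi_s\le V/\sqrt{\log t_0}$.
- In $\sum_sw_s\cdot C_sY_s$, group the terms by the round $r$ in which their noise was drawn. Each $r$ appears for at most $2m_r$ values of $s$. The groups are martingale differences, so the second moment is at most a constant times
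$$\sum_rm_r\sum_{s>r}|w_s|^2\|h_{s,r}\|^2\lesssim\sum_s|w_s|^2\chi_s^2=o(1)V^2.$$

Lemma A.1 now gives $V\lesssim\varepsilon_t+o(1)V$, which is the first claim.

For the other claims, observe that $u_{s-1}=u_s+C_s^\top w_s$ and $u_{t-1}=v$. Thus
$$|\Phi_{t,t_0}^\top v|\lesssim1+\sum_s|w_s|\le1+V\sqrt{t-t_0}.$$
If $V=0$, the same identity gives $u_s=v$, and hence $D_sv=0$, for every $s$. This is impossible if both coordinates of $\eta_s$ have been nonzero. ∎

### A.2. Contraction requires bias

**Lemma A.4.** *Let $[t_0,t_1)$ be short, and put $H^2=\sum_{t_0\le s<t_1}|\eta_s|^2/\varepsilon_s^2$. There is $(x,y)\in U$ such that every positive definite solution $(P_t)$ of recursion (11) with $\|P_t\|\lesssim\varepsilon_t^2$ satisfies*
$$\log\det P_{t_1}-\log\det P_{t_0}\ge cH^2-C',$$
*where $c,C'>0$ do not depend on the interval.*

*Proof.* Let $B_i=\sum_{t_0\le s<t_1}\bar g_{i,s}$. In any game $M^{x,y}$ with $(x,y)\in U$, equation (4) gives, on $\mathcal G$,
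$$(B_1(x),B_2(y))=X_{t_1}-X_{t_0}-\sum_sN_s[g_s]+O\Big(\sum_s|\eta_s|\varepsilon_s\Big).$$
The first two terms are bounded on $\mathcal G$. The martingale has $L^2$ norm $O(H)$. The last sum is at most $H(\sum_s\varepsilon_s^4)^{1/2}\le H$. Therefore
$$|B_1(x)|+|B_2(y)|\lesssim1+H\qquad\text{throughout }U.$$

The functions $B_i$ and the number $H$ do not depend on the game. Apply the mean value theorem to each $B_i$ on the corresponding side of $U$. By (10), this gives a game in which
$$\Big|\sum_s\operatorname{tr}(D_sC_s)\Big|\lesssim1+H.$$

In that game, concavity of $\log\det$ gives
$$\log\det P_{s+1}\ge\log\det(J_sP_sJ_s^\top)+\operatorname{tr}(P_{s+1}^{-1}D_s^2).$$
The trace term is at least $c_1|\eta_s|^2/\varepsilon_s^2$ for a constant $c_1>0$. Also,
$$\log\det J_s=\operatorname{tr}(D_sC_s)+O(|\eta_s|^2).$$
Summing over $s$ gives the lower bound $c_1H^2-O(1+H)-O(\varepsilon_{t_0}^2H^2)$, which proves the claim. ∎

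### A.3. Proof of Theorem 5.1(i)

We first show that each player has $\|g_s\|>0$ infinitely often. Suppose instead that the min-player has $\|g_s\|=0$ for all $s\ge T$. On $\mathcal G$, letting $t\to\infty$ in (1) gives
$$\phi_1(x)=\phi_1(\mu^1)+\sum_{s<T}g_s(o_s).$$
The right side is a statistic of the first $T$ rounds of the original process. The laws of these rounds under any two games $M^{x,y}$ have likelihood ratio at most $2^T$. Under one fixed game, this statistic would then have an atom of mass at least $(1-\delta)2^{-T}$ at infinitely many points $\phi_1(x)$. This is impossible.

Since $4\alpha>1+\beta$, every interval starting late enough is short. Fix a large $t_0$. By Lemma A.3, there is $t'$ such that $S_{t'}$ is positive definite in every game of $U$. By continuity and compactness, $\min_U\det S_{t'}>0$.

For any $t_1>t'$, apply Lemma A.4 on $[t',t_1)$ with $P_t=S_t$. In some game, $\det S_{t_1}$ is bounded below by a positive constant independent of $t_1$. But Lemma A.3 gives $\det S_{t_1}\lesssim\varepsilon_{t_1}^4\to0$ uniformly over $U$. This is a contradiction. ∎

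### A.4. Proof of Theorem 5.1(ii)

**The steps are small.** Split $[T,2T)$ into $O(1+Tm_T\varepsilon_T^4\log T)$ short intervals. On each of them, use
$$P_t=S_t+T^{-1}\Phi_{t,t_0}\Phi_{t,t_0}^\top.$$
This is a positive definite solution of (11), starting at $T^{-1}\mathrm{Id}$. Lemma A.3 gives $\|P_t\|\lesssim\varepsilon_t^2$, so Lemma A.4 gives $H^2\lesssim\log T$.

Summing over these intervals and applying Cauchy–Schwarz,
$$\sum_{T\le s<2T}|\eta_s|\varepsilon_s\lesssim\big(\sqrt T\,\varepsilon_T^2+T\sqrt{m_T}\,\varepsilon_T^4\big)\log T.$$
Since $4\alpha>1+\beta/2$, the right side decays polynomially. Hence
$$\sum_s(|\eta_s|+1/s)\,\varepsilon_s\log s<\infty.\tag{12}$$

**The drift under fair-coin losses is small.** We now consider only the min-player. Let $\lambda\le1/20$ be a constant, to be chosen below. Implied constants will not depend on $\lambda$.

Partition all large times into consecutive blocks $\mathcal B_j$ with
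$$\sum_{s\in\mathcal B_j}(|\eta_s|+1/s)\in[\lambda,2\lambda].$$
Let $t_j$ be the first round of $\mathcal B_j$. By (12),
$$\sum_j\varepsilon_{t_j}\log t_j<\infty.\tag{13}$$
By (7), the sum of $|\eta_s|+1/s$ over $[t-m_t,t)$ tends to zero. A memory window therefore meets at most two blocks.

For $t<t'$ in $\mathcal B_{j-1}\cup\mathcal B_j$, put $\Delta_s=g_{t',s}-g_{t,s}$, with the convention $g_{t,s}=0$ for $s\ge t$. Then
$$\phi_1(\mu^{t'})-\phi_1(\mu^t)=\sum_{t_{j-2}\le s<t'}\Delta_s(o_s)+O(1/t).\tag{14}$$
The definition of the blocks and Lemma A.2 give, for large $j$,
$$\sum_s\|\Delta_s\|\lesssim\lambda,\qquad\sum_s\|\Delta_s\|^2\lesssim\varepsilon_{t_j}^2.$$
Insert (4) into (14) in the game $M^{x,1/2}$. On $\mathcal G$, all terms other than $\sum_s\bar\Delta_s(x)$ agree with variables of $L^2$ norm $O(\varepsilon_{t_j})$. We obtain the deterministic bound
$$\sup_{x\in I_0}\Big|\sum_s\bar\Delta_s(x)\Big|\lesssim\varepsilon_{t_j}.\tag{15}$$

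**The learner cannot travel.** Take a large $T$ from the definition of neutrality. Consider the Bernoulli game
$$L(a,b)=\tfrac12+\sigma a,\qquad\sigma=c_2/\sqrt T,$$
in which $EG(\mu,\nu)=\sigma\mu$. For a small constant $c_2$, Pinsker's inequality puts the law of its first $T$ rounds within total variation $1/8$ of the law under fair-coin losses. With probability at least $3/8$, therefore,
$$\mu^t\in[1/3,2/3]\qquad\text{for }T/2\le t\le T.\tag{16}$$

By Azuma's inequality and a union bound, with probability $1-o(1)$ every pair $t,t'\ge T/2$ as in (14) satisfies
$$\Big|\sum_s\mathbf 1\{\mu^s\in I\}\big(\Delta_s(o_s)-\mathbb E_s\Delta_s(o_s)\big)\Big|\le\varepsilon_{t_j}\log t_j.\tag{17}$$
Work on the event where (16) and (17) both hold.

Let $t_*$ be the first time with $C\varepsilon_{t_*}<\sigma/4$. Since $\alpha<1/2$, we have $t_*>T$. Also, $\sigma\lesssim\varepsilon_t$ for $t\le t_*$. Let $\hat t$ be the smaller of $t_*$ and the first time after $T$ at which $\mu^t\notin I_0$.

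Let $\omega_j$ be the oscillation of $\phi_1(\mu^t)$ over the times $t\le\hat t$ in $\mathcal B_{j-1}\cup\mathcal B_j$. Let $\mathcal B_{j_0}$ contain $T$. Since $t_{j_0-2}\ge T/2$, equation (16) gives $\omega_{j_0-1}\lesssim1$.

Take $j\ge j_0$ with $t_j\le\hat t$, and set $x=\mu^{t_{j-2}}\in I_0$. For $t_{j-2}\le s<\hat t$,
$$\mathbb E_s\Delta_s(o_s)=\bar\Delta_s(x)+O\big(\|\Delta_s\|(|\mu^s-x|+\sigma)\big).$$
Within the three blocks involved, $|\mu^s-x|\lesssim\omega_{j-1}+\omega_j$. Equations (14), (15) and (17) now give
$$\omega_j\lesssim\varepsilon_{t_j}\log t_j+\lambda(\omega_{j-1}+\omega_j).$$
Sum over these $j$ and use (13). For small enough $\lambda$,
$$|\phi_1(\mu^{\hat t})-\phi_1(\mu^T)|\le\sum_j\omega_j\lesssim\lambda+o(1)\qquad\text{as }T\to\infty.$$

Choose $\lambda$ small, and then $T$ large. Since $\phi_1$ is increasing and $\mu^T\in[1/3,2/3]$, we get $\mu^{\hat t}\in I_0$. Hence $\hat t=t_*$ and
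$$EG(\mu^{t_*},\nu^{t_*})\ge\sigma/4>C\varepsilon_{t_*}.$$
This happens with probability at least $3/8-o(1)>\delta$, contradicting the guarantee. ∎

## Appendix B. Proofs for the extragradient algorithm

In this appendix, implied constants are absolute. Until the final rate computation, they are also independent of $\kappa$.

### B.1. Local geometry

Let $H(\theta)=\nabla w(\theta)$, a positive definite operator on $\mathcal T$. It is the inverse of the log-barrier's Hessian restricted to $\mathcal T$. With $w=w(\theta)$, we have $\theta=-\Pi(1/w)$, and we define
$$\|g\|_\theta^2=\langle g,H(\theta)g\rangle=\min_{c\in\mathcal T^\perp}\sum_iw_i^2(g_i-c_i)^2.$$
In particular, $\|\theta\|_\theta\le\sqrt d$. An estimate sampled at $w(\theta)$ satisfies $\|\Pi\hat F^t\|_\theta\le\sqrt2$.

The conjugate of a nondegenerate self-concordant function is self-concordant (Nesterov and Nemirovskii, 1994, Chapter 2). Thus, if $\varrho=\|\theta'-\theta\|_\theta<1$,
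$$(1-\varrho)^2H(\theta)\preceq H(\theta')\preceq(1-\varrho)^{-2}H(\theta).\tag{18}$$

Define the regularized residual $P_k(\theta)=\Pi F(w(\theta))+\tau_k\theta$. The following certificate is due to Fiegel et al. (2026).

**Lemma B.1.** *If $\|P_k(\theta)\|_\theta\le\tau_k$, then $EG(w(\theta))\le2d\tau_k$.*

*Proof.* There is $c\in\mathcal T^\perp$ with $|w_i(F_i(w)-c_i)-\tau_k|\le\tau_k$ for every $i$. Therefore $F(w)-c\ge0$, and
$$EG(w)=\max_{w'}\langle F(w)-c,w-w'\rangle\le\langle F(w)-c,w\rangle\le2d\tau_k.\qquad∎$$

**Reference trajectory.** Let $\bar\theta_k$ be the deterministic sequence produced by Algorithm 1 when each estimate is replaced by its mean. Write $\|\cdot\|_k=\|\cdot\|_{\bar\theta_k}$. In block $k$, vector and operator $O(\cdot)$ terms are measured in this norm.

Let $\Omega$ be the skew-symmetric linear part of $\Pi F$ on $\mathcal T$. Define
$$Q_k=\Omega H(\bar\theta_k),\qquad R_k=Q_k+\tau_k\mathrm{Id},\qquad J_k=\mathrm{Id}-\eta_kR_k(\mathrm{Id}-\gamma_kR_k).$$
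The operator $Q_k$ is skew-adjoint for $\|\cdot\|_k$. Its norm is at most $1$, because
$$\|\operatorname{diag}(\mu)L\operatorname{diag}(\nu)\|_{\rm op}\le\|\mu\|_2\|\nu\|_2\le1.$$

Suppose that $\theta$ and $\theta'$ are within $\varrho\le1/8$ of $\bar\theta_k$. Integrating $H$ along their segment and using (18) gives
$$P_k(\theta')-P_k(\theta)=R_k(\theta'-\theta)+Q_k\,O(\varrho\|\theta'-\theta\|_k),\tag{19}$$
$$P_k(\theta')-P_k(\theta)=(Q_kN+\tau_k)(\theta'-\theta)+Q_k\,O(\|\theta'-\theta\|_k^2),\tag{20}$$
where $N=H(\bar\theta_k)^{-1}H(\theta)=\mathrm{Id}+O(\varrho)$.

**Parameters.** Put $\rho_k=\eta_k\tau_k$ and $\lambda_k=\sqrt{\gamma_k\tau_k}$. Since $q\le2$, we have $\gamma_k\le4/(\kappa s_*)$. For large enough $C_\kappa$, the definitions give
$$\tau_k\le\frac8\kappa,\qquad\gamma_k,\lambda_k\le\kappa,\qquad\frac{\sqrt d}k\le\kappa^4\rho_k,\qquad s_k\sqrt{\rho_k}=\lambda_k\tau_k,\tag{21}$$
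$$r_k^{-q/2}\sqrt{d\log(dk/\delta)}\le\kappa^2s_k.\tag{22}$$

Call a positive sequence *slow* if its consecutive ratios are $1+O(1/k)$. All fixed products of powers of $r_k,s_k,\tau_k,\gamma_k$ used below are slow.

### B.2. Response to perturbations

**Lemma B.2.** *Suppose that $\|\bar\theta_{k+1}-\bar\theta_k\|_k\lesssim\kappa\rho_k$ for $k_0\le k<K$. Consider*
$$y_{k+1}=J_ky_k+\eta_k(\tau_ku_k+\lambda_kQ_kv_k),$$
*and let $(a_k)$ be slow.*

*(a) If $u_k=v_k=0$ and $\|y_{k_0}\|_{k_0}\le a_{k_0}$, then $\|y_K\|_K\le a_K$.*

*(b) If $y_{k_0}=0$ and $\|u_k\|_k,\|v_k\|_k\le a_k$, then $\|y_K\|_K\le3a_K$.*

*(c) Suppose that $y_{k_0}=0$ and that $(u_k,v_k)$ is a sum of $2n_k$ successive martingale differences, each of norm $O(a_k/n_k)$. Then, with probability at least $1-\delta/(4K^2)$,*
$$\|y_K\|_K\lesssim\kappa^2a_K\lambda_K\tau_K.$$

*Proof.* The operator $J_k$ is normal for $\|\cdot\|_k$. Dropping indices, an eigenvalue $i\omega$ of $Q_k$ gives the eigenvalue
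$$\big(1-\rho(1-\gamma\tau)-\eta\gamma\omega^2\big)-i\eta\omega(1-2\gamma\tau)$$
of $J_k$. Since $\eta=\gamma^3$ and $\kappa$ is small, its squared modulus is at most
$$1-\tfrac32\rho-\eta\gamma\omega^2.\tag{23}$$

Write $|\cdot|_k$ for the norm dual to $\|\cdot\|_k$. Fix a linear form $f_K$ with $|f_K|_K\le1$, and define
$$f_k=f_{k+1}J_k,\qquad E_k^2=\rho_k|f_{k+1}|_k^2+\eta_k\gamma_k|f_{k+1}Q_k|_k^2.$$
By (18), consecutive norms differ by a factor $1+O(\kappa\rho_k)$. By (21), the same holds for consecutive values of $a_k$. Hence (23) gives
$$a_k^2\big(|f_k|_k^2+E_k^2\big)\le(1-\rho_k/2)\,a_k^2|f_{k+1}|_k^2\le(1-\rho_k/4)\,a_{k+1}^2|f_{k+1}|_{k+1}^2.$$
Divide by $\pi_k=\prod_{k\le j<K}(1-\rho_j/4)\le1$ and sum:
$$a_{k_0}^2|f_{k_0}|_{k_0}^2+\sum_{k<K}\frac{a_k^2E_k^2}{\pi_k}\le a_K^2.\tag{24}$$
This proves (a).

The contribution of an input $(u,v)$ in block $k$ to $f_K(y_K)$ is at most
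$$\sqrt{2\rho_k}\,E_k\max(\|u\|_k,\|v\|_k).$$
Telescoping gives $\sum_k\rho_k\pi_k\le4$. Cauchy–Schwarz and (24) then prove (b).

In (c), $f_K(y_K)$ is a sum of martingale differences. Their deterministic bounds have squares summing to at most a constant times
$$\sum_{k<K}E_k^2\rho_ka_k^2r_k^{-q}\le\rho_Ka_K^2r_K^{-q},$$
by (24) applied to the slow sequence $a_k\sqrt{\rho_k}\,r_k^{-q/2}$. Apply Azuma's inequality to each element of an orthonormal basis of linear forms. Equations (22) and (21) give the claim. ∎

### B.3. Proof of Theorem 6.1

Write
$$p_k=P_k(\theta_k),\qquad G_k=p_k+\xi_k,\qquad\tilde G_k=P_k(\tilde\theta_k)+\tilde\xi_k.$$
We prove by induction that
$$\|\theta_k-\bar\theta_k\|_k\le\kappa\lambda_k,\qquad\|p_k\|_k\le\kappa\tau_k.\tag{25}$$

**One block.** Assume (25) at index $k$, together with
$$\|\xi_k\|_k,\ \|\tilde\xi_k\|_k\lesssim\min(1,\kappa^2s_k).\tag{26}$$
We omit the index on parameters and operators. Since $\min(\gamma,\kappa^2\tau)\le\kappa\lambda$,
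$$\|\tilde\theta_k-\theta_k\|_k\lesssim\kappa\gamma\tau+\min(\gamma,\kappa^2\tau)\lesssim\min(\kappa\lambda,\kappa^2\tau).\tag{27}$$
By (19) and $\|R\|\lesssim1/\kappa$,
$$\|P_k(\tilde\theta_k)\|_k\lesssim\kappa\tau.\tag{28}$$
With $\zeta_k=\tilde\xi_k-\gamma R\xi_k$, equation (19) also gives
$$\tilde G_k=(\mathrm{Id}-\gamma R)p_k+\zeta_k+Q\,O\big(\min(\kappa^2\lambda^2,\kappa^3\lambda\tau)\big).\tag{29}$$

By (26) and (28), $\|\tilde G_k\|_k\lesssim\kappa s_k$. The permanent step therefore has norm $O(\kappa\gamma\lambda^2)$, and
$$\eta^2\|\tilde G_k\|_k^2\lesssim\eta\kappa^2\lambda^2\tau.$$
The change of regularization contributes
$$(\tau_{k+1}-\tau_k)\theta_{k+1}=O(\tau\sqrt d/k)=\eta\tau\,O(\kappa^4\tau).$$
Apply (20) between $\theta_k$ and $\theta_{k+1}$, with $N_k=H(\bar\theta_k)^{-1}H(\theta_k)=\mathrm{Id}+O(\kappa\lambda)$. Substituting (29) yields
$$p_{k+1}=Jp_k-\eta(\tau\zeta_k+QN_k\zeta_k)+\eta\tau\,O(\kappa^4\tau)+\eta\lambda Q\,O(\kappa^2\tau).\tag{30}$$

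**The reference trajectory.** First take zero noise, so that $\theta_k=\bar\theta_k$. Initially,
$$\|p_{k_0}\|_{k_0}\le\sqrt2\le\kappa\tau_{k_0}/2.$$
If (25) holds before $K$, then (28) verifies the hypothesis of Lemma B.2. Parts (a) and (b), applied to (30), give
$$\|p_K\|_K\le\big(\kappa/2+O(\kappa^2)\big)\tau_K\le\kappa\tau_K.$$
Thus the reference trajectory always satisfies (25), and Lemma B.2 applies for every $K$.

**The noisy trajectory.** Subtract the two versions of (29), and use (19) to expand $p_k-P_k(\bar\theta_k)$. Since $R$ commutes with $Q$,
$$\theta_{k+1}-\bar\theta_{k+1}=J(\theta_k-\bar\theta_k)-\eta\zeta_k+\eta\lambda Q\,O(\kappa^2\lambda).\tag{31}$$

For concentration, set a round's centred estimate to zero if either $\theta_k$ or the score being played is farther than $1/8$ from $\bar\theta_k$. This truncation is predictable. The resulting martingale differences have norm $O(1)$, also after multiplication by $N_k$ or $\gamma R$.

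Apply Lemma B.2(c) to the truncated noise in (30), with $a_k=1/\lambda_k$, and in (31), with $a_k=1/\tau_k$. The two responses at time $K$ are $O(\kappa^2\tau_K)$ and $O(\kappa^2\lambda_K)$. Coordinatewise Azuma and (22) give (26) for the truncated averages, each with failure probability at most $\delta/(4k^2)$. With probability at least $1-\delta$, all these bounds hold at every index.

On this event, suppose that (25) holds before $K$. In each earlier block, truncation is inactive in the first half by (25). It is inactive in the second half by (27), which uses only the bound on $\xi_k$. Equations (30) and (31), with Lemma B.2, then give
$$\|\theta_K-\bar\theta_K\|_K\lesssim\kappa^2\lambda_K,\qquad\|p_K\|_K\le\big(\kappa/2+O(\kappa^2)\big)\tau_K.$$
For small enough $\kappa$, this closes the induction.

**Final bound.** By (18), (25), (27) and (28), both profiles played in block $k$ satisfy the hypothesis of Lemma B.1. Their gap is therefore at most $2d\tau_k$.

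A round $t$ in this block satisfies $r_k\le t\le4k_0r_k^{1+q}$. Since $(2+3q)/(1+q)=2+\beta$,
$$2d\tau_k=\frac{8d}\kappa\,r_k^{-(2+3q)/8}(1+\log r_k)^{3/8}\lesssim d\Big(\frac{k_0}t\Big)^{(2+\beta)/8}(1+\log t)^{3/8}.$$
Finally, $k_0^{(2+\beta)/8}\le k_0^{1/3}\lesssim d^{2/3}\sqrt{\log(d/\delta)}$. This proves the stated rate.

**Memory and neutrality.** With two actions, the score corresponds to $\phi(\mu)=1/(1-\mu)-1/\mu$. Each contribution is a multiple of the bracket in (2), with $\ell$ replaced by $1-\ell$ for the max-player. It is regular because $\tau_k$ is bounded.

A first-half round has weight $\gamma_k/n_k$ during the second half of its block, and weight zero otherwise. A second-half round has weight zero until its block ends, and weight $\eta_k/n_k$ afterwards. The memory is therefore at most $2n_k$. For $k\ge2k_0$, the earlier blocks have taken $\Omega(r_k^{1+q})$ rounds, so $n_k=O(t^\beta)$.

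Under fair-coin losses, $P_k(\theta)=\tau_k\theta$. With probability at least $1-\delta\ge1/2$, equations (25) and (28) give $\|\theta\|_\theta\lesssim\kappa$ for every played score. By (18), every played policy is then within $O(\kappa)$ of uniform. This proves neutrality. ∎

## Appendix C. Proof of Proposition 6.3

Choose an increasing bijection $\phi:(0,1)\to\mathbb R$ that equals the identity on $I$. Each player keeps a scalar score and plays its image under $\phi^{-1}$.

Run the four steps of Algorithm 1 from $(1/2,1/2)$, without regularization, using the estimates
$$\left(\ell\Big(\frac a\mu-\frac{1-a}{1-\mu}\Big),\ -\ell\Big(\frac b\nu-\frac{1-b}{1-\nu}\Big)\right).$$
With $q=\beta/(1-\beta)$ and a large starting index $k_0$, take
$$n_k=\lceil k^q\rceil,\qquad\gamma_k=k^{-1/4},\qquad\eta_k=32(1+q)k^{-3/4}.$$
As in Appendix B, these are smooth learners with memory $O(t^\beta)$.

Let $\theta^*=(x,y)$. While the scores lie in $I^2$, the estimates are bounded and have mean $Q(\theta-\theta^*)$, where
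$$Q=\frac14\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$
Thus, with $\xi_k,\tilde\xi_k$ the two centred batch averages,
$$\theta_{k+1}-\theta^*=J_k(\theta_k-\theta^*)-\eta_k(\tilde\xi_k-\gamma_kQ\xi_k),\qquad J_k=\mathrm{Id}-\eta_kQ+\eta_k\gamma_kQ^2.$$
For large $k_0$,
$$\|J_k\|^2=(1-\eta_k\gamma_k/16)^2+\eta_k^2/16\le1-2(1+q)/k.$$
It follows that $\|J_{K-1}\cdots J_k\|\le(k/K)^{1+q}$.

Stop the noise when a played score first leaves $I^2$. The squared increments of its contribution to $\theta_K$ sum to at most a constant times
$$\sum_{k<K}\Big(\frac{k+1}K\Big)^{2+2q}k^{-3/2-q}\lesssim K^{-1/2-q}.$$
The same bound holds for $\gamma_K\xi_K$. By Azuma's inequality and a union bound, with probability at least $1-\delta$, both scores of every block $K$ up to the first exit are within
$$0.1\,(k_0/K)^{1+q}+O\big(K^{-1/4-q/2}\sqrt{\log(K/\delta)}\big)$$
of $\theta^*$. The implied constant depends only on $q$.

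For large $k_0$, this distance is below $1/4$, so no exit occurs. Finally, $t\asymp K^{1+q}$ for large $K$, and
$$\frac{1/4+q/2}{1+q}=\frac{1+\beta}4.$$
The exploitability gap is Lipschitz and vanishes at $\theta^*$, which completes the proof. ∎
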